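# Sharp Rates in the Monotonicity Principle for Weak Martingale Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, and under continuity and growth assumptions on the cost, a martingale coupling solves the weak martingale optimal transport (WMOT) problem if no finite family of its conditional laws can be rearranged at a profit. This monotonicity principle is due to Beiglböck, Jourdain, Margheriti and Pammer. We determine how much of it survives when only families of at most $N$ laws are tested.

For marginals on $[0,1]$ and costs that are $1$-Lipschitz in the measure argument, the worst optimality gap has exact order $\sqrt{\log N}/N$. One explicit cost attains this order for all $N$. For costs that are convex in the measure argument and have a concave modulus of continuity $\omega$, the exact order on $[0,1]$ is $\omega(1/N)$, and linear costs already attain it. In classical transport, by contrast, the gap is $O(1/N)$ for every bounded cost.

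## 1 Introduction

### 1.1 Overview

A monotonicity principle reduces the optimality of a transport plan to tests on finitely many points. For martingale optimal transport (MOT), such a principle goes back to Beiglböck and Juillet [8]; see also [18, 25]. Backhoff-Veraguas and Pammer [2] introduced martingale $C$-monotonicity as a necessary condition in the presence of non-linear costs. Beiglböck, Jourdain, Margheriti and Pammer [7, Theorem 1.7] deduced from their stability theorem that it is sufficient on the line. Their cost is continuous in the measure argument and satisfies a growth bound. It need not be convex.

The principle has since been extended to supermartingales [12] and revisited for weak transport [14]. It fails in dimension $d\ge2$ [6].

These sufficiency results test families of every size. A swapping argument or a local search algorithm only tests families of bounded size; see [19] for a recent example in classical transport. We therefore ask how far from optimal a martingale coupling can be if it passes all tests of size at most $N$. We know of no earlier rate for this question in MOT or WMOT. We give examples together with matching upper bounds.

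### 1.2 Monotonicity of order $N$ and main result

Let $\mathcal P^1$ be the set of probability measures on $\mathbb R$ with finite first moment, equipped with the Wasserstein distance $\mathcal W_1$. Write $\bar p$ for the barycentre of $p$. For $\mu\le_c\nu$ in $\mathcal P^1$, let $\Pi_M(\mu,\nu)$ be the set of couplings $\pi=\mu\otimes\pi_x$ of $\mu$ and $\nu$ with $\bar\pi_x=x$ for $\mu$-a.e. $x$. The WMOT problem is to minimise $\int C(x,\pi_x)\,\mu(dx)$ over this set.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. A Borel cost $C:\mathbb R\times\mathcal P^1\to\mathbb R$ *has modulus* $\omega$ if
$$|C(x,p)-C(x,q)|\le\omega(\mathcal W_1(p,q))\quad\text{for all }x,p,q.$$
No continuity in $x$ is required. The optimality gap of $\pi\in\Pi_M(\mu,\nu)$ is
$$\operatorname{gap}_C(\pi)=\sup_{\pi'\in\Pi_M(\mu,\nu)}\int\big(C(x,\pi_x)-C(x,\pi'_x)\big)\,\mu(dx).$$

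Given weights $w_i>0$, we call $(q_i)_{i\le m}$ a *$w$-rearrangement* of $(p_i)_{i\le m}$ if $\sum w_iq_i=\sum w_ip_i$ and $\bar q_i=\bar p_i$ for all $i$. When the weights are equal, we say *rearrangement*.

**Definition 1.1.** A coupling $\pi\in\Pi_M(\mu,\nu)$ is *$N$-monotone* if there is a Borel set $A$ with $\mu(A)=1$ such that
$$\sum_{i=1}^mC(x_i,\pi_{x_i})\le\sum_{i=1}^mC(x_i,q_i)$$
for all $m\le N$, all $x_1,\dots,x_m\in A$, not necessarily distinct, and all rearrangements $(q_i)$ of $(\pi_{x_i})$.

Martingale $C$-monotonicity means $N$-monotonicity for every $N$. Let $G_N(C)$ be the supremum of $\operatorname{gap}_C(\pi)$ over all $N$-monotone martingale couplings on $[0,1]^2$, with arbitrary marginals. Throughout, $K$ denotes a positive universal constant whose value may change.

**Theorem 1.2 (Exact rate).**

(a) If $C$ has modulus $\omega$, then for all $N\ge2$,
$$G_N(C)\le K\,\omega\Big(\frac{\sqrt{\log N}}N\Big).$$

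(b) There is a cost $C_*$, $1$-Lipschitz in each argument, such that for all $N\ge2$,
$$G_N(C_*)\ge\frac1K\,\frac{\sqrt{\log N}}N.$$

Letting $N\to\infty$ in (a) recovers the sufficiency theorem of [7] for these costs and marginals, without appeal to stability. The proof in [7] uses independent samples, which in general reproduce a marginal only to within $N^{-1/2}$. We choose the points by dependent rounding instead. The main work is to restore the martingale constraint afterwards without losing the rate.

The cost $C_*$ is defined in (3.3). It is built on the three permutations with which Newman and Nikolov [22] disproved a conjecture of Beck in discrepancy theory. The marginals in this example depend on $N$.

### 1.3 Convex costs

Convexity removes the logarithm, and it allows unbounded marginals. Put $d_Z=\operatorname{dist}(\cdot,Z)$ and define the quantization error
$$e_n(\mu,\nu)=\inf\{(\mu+\nu)(d_Z):Z\subset\mathbb R,\ 1\le|Z|\le n\}.$$
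It tends to zero for all $\mu,\nu\in\mathcal P^1$ and is at most $1/n$ for marginals on $[0,1]$. By Pierce's lemma [17, Section 6], it is $O(1/n)$ if the marginals have a finite moment of some order $r>1$.

**Theorem 1.3 (Convex costs).** Let $\omega$ be a modulus.

(a) Suppose that $C$ has modulus $\omega$ and is convex in its second argument. For $N\ge4$ and $\mu\le_c\nu$ in $\mathcal P^1$, every $N$-monotone $\pi\in\Pi_M(\mu,\nu)$ satisfies
$$\operatorname{gap}_C(\pi)\le\omega\big(32\,e_{N-3}(\mu,\nu)\big).$$
Moreover, $G_N(C)\le K\omega(1/N)$ for all $N\ge2$.

(b) For every $N\ge2$ there is $c:\mathbb R^2\to\mathbb R$ with $|c(x,y)-c(x',y')|\le\omega(|x-x'|+|y-y'|)$ such that the linear cost $C(x,p)=\int c(x,y)\,p(dy)$ satisfies
$$G_N(C)\ge\omega(1/N)/K.$$

The cost in (b) has modulus $\omega$ by Jensen's inequality. Thus the convex rate is determined for every modulus. Without convexity we determine the rate for Lipschitz costs. For a general modulus, our results only place it between $\omega(1/N)$ and $\omega(\sqrt{\log N}/N)$. Remark 3.1 shows that a moment bound cannot replace bounded support in Theorem 1.2(a).

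### 1.4 Finite optimality for MOT

A *competitor* of a finite measure $\alpha$ on $\mathbb R^2$ is a measure with the same marginals and the same conditional barycentres given the first coordinate. Call a Borel set $\Gamma\subset\mathbb R^2$ *$N$-finitely optimal* for $c$ if every $\alpha$ carried by at most $N$ points of $\Gamma$ minimises the integral of $c$ among its competitors. The next statement quantifies the sufficiency part of [7, Corollary 1.10].

**Corollary 1.4.** Let $\omega$ be a modulus and $N\ge2$. Consider all Borel costs $c$ with $|c(x,y)-c(x,y')|\le\omega(|y-y'|)$, and all martingale couplings on $[0,1]^2$ concentrated on an $N$-finitely optimal set for $c$. The supremum of their optimality gaps lies between $\omega(1/N)/K$ and $K\omega(1/N)$.

The martingale constraint is responsible for this dependence on $\omega$. Indeed, suppose that a classical transport plan $\pi$ is cyclically monotone for cycles of length $N$, and let $\pi'$ have the same marginals. Following Beiglböck [5], take a chain with $(X_k,Y_k)\sim\pi$ and $(X_k,Y_{k+1})\sim\pi'$, and close it after $N$ steps. This gives $N\pi(c)\le(N-1)\pi'(c)+\sup c$, so the gap is at most $(\sup c-\inf c)/N$.

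For $s$-Hölder costs on $[0,1]^2$ with $s<1$, the classical gap is therefore $O(N^{-1})$, whereas the worst martingale gap has order $N^{-s}$.

### 1.5 Organization of the paper

Section 2 states the rearrangement results behind the theorems. They do not involve a cost. Section 3 proves the upper bounds and constructs the examples. The Appendix contains the proofs of three auxiliary lemmas.

## 2 Notation and rearrangement results

### 2.1 Potential functions

For a signed measure $\tau$ with zero mass and finite first moment, put
$$\|\tau\|=\int|\tau((-\infty,y])|\,dy=\sup\{\tau(f):f\text{ is $1$-Lipschitz}\}.$$
For $p\in\mathcal P^1$, let $F_p$ be its distribution function and set
$$U_p(z)=\int(y-z)^+\,p(dy)-(\bar p-z)^+.$$
This function is nonnegative and $1$-Lipschitz, and it vanishes at $\pm\infty$. It is nondecreasing to the left of $\bar p$ and nonincreasing to the right, and $U_p''=p-\delta_{\bar p}$. If $p$ is carried by $[0,1]$, then $U_p=0$ outside $(0,1)$. For a convex function $\phi$ with finitely many affine pieces,
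$$p(\phi)=\phi(\bar p)+\phi''(U_p).\tag{2.1}$$

The letter $\kappa$ always denotes a nonnegative measure with finite support. Its *leftmost unit* is the submeasure of mass $\min(1,\kappa(\mathbb R))$ lying furthest to the left, an atom being split if necessary. The rightmost unit is defined likewise. Set
$$M_\kappa(p)=\max\{\kappa'(U_p):0\le\kappa'\le\kappa,\ \kappa'(\mathbb R)\le1\}.$$
Then $M_\kappa(p)\le\kappa(U_p)$ and $M_\kappa(p)\le\max U_p$.

### 2.2 Sparse rearrangements

The first result bounds the distance from a family with the right barycentres to an exact rearrangement. Its proof controls the slopes of dual potentials, a theme of [9].

**Proposition 2.1.** For $i\le m$, let $w_i>0$ and let $p_i,q_i\in\mathcal P^1$ satisfy $\bar p_i=\bar q_i$. There is a $w$-rearrangement $(r_i)$ of $(p_i)$ with
$$\sum_iw_i\mathcal W_1(r_i,q_i)\le2\Big\|\sum_iw_i(q_i-p_i)\Big\|+6\sup_\kappa\sum_iw_i\big(M_\kappa(q_i)-\kappa(U_{p_i})\big).$$

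We use Richter's theorem [23] in the following form. Given $k$ integrable functions on a probability space and a set of full measure, some probability with at most $k+1$ atoms, all in that set, gives the functions the same integrals. For related uses of moment matching and quantization in martingale transport, see [1, 20].

**Proposition 2.2.** Let $\pi,\pi'\in\Pi_M(\mu,\nu)$, $\mu(A)=1$ and $\gamma\in L^1(\mu)$. Let $Z\subset\mathbb R$ be finite and nonempty. There are $m\le|Z|+3$ points $x_i\in A$, weights $w_i>0$ of sum one, and a $w$-rearrangement $(r_i)$ of $(\pi_{x_i})$ such that
$$\sum_iw_i\gamma(x_i)=\mu(\gamma),\qquad\sum_iw_i\mathcal W_1(r_i,\pi'_{x_i})\le32\,(\mu+\nu)(d_Z).$$

### 2.3 Rounding the weights

Without convexity, Definition 1.1 only handles integer weights. We round them by a randomised version of the linear algebra method of Beck and Fiala [4] and Bohus [10]; compare [3].

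**Lemma 2.3.** Let $w\in\mathbb R_+^m$, and let $p_i,q_i$, $i\le m$, be probabilities on $[0,1]$. Let $B>0$, and let $(b_{ki})$ be a real array with countably many rows and $\sum_k|b_{ki}|\le B$ for all $i$. There is a random vector $s$ with $s_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$ and $\mathbb Es=w$ such that
$$\sup_k\Big|\sum_i(s_i-w_i)b_{ki}\Big|\le4B,\qquad\mathbb E\Big\|\sum_i(s_i-w_i)(q_i-p_i)\Big\|\le8\sqrt{\log_2(2m)}.$$

The mass of $\kappa$ in Proposition 2.1 is unbounded, so the rounding error of $\kappa(U_p)$ cannot be controlled uniformly. The next lemma, which is the key step, controls a quantity lying between $M_\kappa(p)$ and $\kappa(U_p)$ instead.

**Lemma 2.4.** Let $p_1,\dots,p_m$ be probabilities on $[0,1]$. There is an array $(b_{ki})$ with $\sum_k|b_{ki}|\le65$ that has the following property. Suppose that $L\ge1$, $d\in[-1,1]^m$ and $|\sum_id_ib_{ki}|\le L$ for all $k$. Then for every $\kappa$ there are numbers $f_i$ with
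$$M_\kappa(p_i)\le f_i\le\kappa(U_{p_i}),\qquad\Big|\sum_id_if_i\Big|\le KL\sqrt{\log(2m)}.$$

### 2.4 An obstruction to equal weights

Let $\Xi=\{0,1,2\}^{\mathbb N}$ carry the uniform product measure $\mathbb P$. For $j=0,1,2$, define
$$t_j(\xi)=\sum_{m\ge1}\big((\xi_m+j)\bmod3\big)\,3^{-m}.$$
Each $t_j$ is uniform on $[0,1]$ under $\mathbb P$, and $t_0+t_1+t_2=3/2$. These maps are a continuous version of the permutations in [22]. Their constant sum is also used in [13]. Let $\lambda$ be the probability with density $3t_0^2$ with respect to $\mathbb P$.

**Lemma 2.5.** For $k\ge1$ and $\xi^1,\dots,\xi^k\in\Xi$, the signed measure $\eta=\sum_{l\le k}\delta_{\xi^l}-k\lambda$ satisfies
$$\sum_{j=0}^2\int_0^1|\eta(\{t_j\le u\})|\,du\ge\frac1K\sqrt{\log(2k)}.$$

The proof uses the martingale with which Franks [16] bounded the root-mean-square discrepancy of two-colourings of six permutations. Here we need an $L^1$ bound for arbitrary point sets, which is the reason for the non-uniform measure $\lambda$.

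## 3 Proofs

### 3.1 Proofs of the rearrangement results

*Proof of Proposition 2.1.* **Duality.** Put $\sigma=\sum w_ip_i$. Let $\Theta$ be the weak-$*$ compact convex set of $\theta\in L^\infty(\sigma)^m$ with $\theta_i\ge0$ and $\sum\theta_i=1$. Let $\Phi$ be the convex set of families $(\varphi_i)$ such that each $y\mapsto\varphi_i(y)-\lambda_iy$ is $1$-Lipschitz for some $\lambda_i\in\mathbb R$. Consider
$$H(\theta,\varphi)=\sum_i\big(w_iq_i(\varphi_i)-\sigma(\theta_i\varphi_i)\big).$$
The supremum over $\varphi$ is infinite unless every $r_i=\theta_i\sigma/w_i$ has mass one and barycentre $\bar q_i$. In that case it equals $\sum w_i\mathcal W_1(r_i,q_i)$.

The function $H$ is affine in each variable and continuous in $\theta$. By the minimax theorem [15], the minimum of $\sum w_i\mathcal W_1(r_i,q_i)$ over $w$-rearrangements is attained and equals
$$\sup_{\varphi\in\Phi}\sum_iw_i\big(q_i(\varphi_i)-p_i(\psi)\big),\qquad\text{where }\psi=\max_j\varphi_j.\tag{3.1}$$

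**Splitting $\psi$.** Fix $\varphi\in\Phi$, and call $j$ active at $y$ if $\varphi_j(y)=\psi(y)$. Let $\Lambda(y)$ be the largest $\lambda_i$ among the indices active at some $y'<y$. This is a nondecreasing step function.

If $i$ is active at $y'<y$ and $j$ is active at $y$, then
$$0\le(\varphi_j-\varphi_i)(y)-(\varphi_j-\varphi_i)(y')\le(\lambda_j-\lambda_i+2)(y-y').$$
Hence $\Lambda(y)-2\le\lambda_j\le\Lambda(y+)$, and $\Lambda-3\le\psi'\le\Lambda+1$ almost everywhere. Thus $\psi=\phi+g$, where $\phi$ is convex with $\phi'=\Lambda-1$ and $g$ is $2$-Lipschitz. Put $\kappa=\phi''/6$.

**Comparing $\varphi_i$ with $\phi$.** The function $h=\varphi_i-g$ lies below $\phi$ and has slopes in $[\lambda_i-3,\lambda_i+3]$. Let $\phi_i$ be a primitive of the projection of $\phi'$ onto this interval.

The function $\phi-\phi_i$ is convex and piecewise affine, and it attains its minimum. Otherwise all slopes of $\phi$ would lie strictly on one side of the interval, contradicting $h\le\phi$. Normalise the minimum to be zero.

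On the set of minimisers, $h\le\phi=\phi_i$. To its right, $\phi_i'=\lambda_i+3\ge h'$, and to its left, $\phi_i'=\lambda_i-3\le h'$. Therefore $h\le\phi_i\le\phi$ everywhere. Since $\phi_i''\le\phi''$ and $\phi_i''$ has mass at most $6$, formula (2.1) gives
$$q_i(\varphi_i)\le q_i(g)+\phi(\bar p_i)+6M_\kappa(q_i),\qquad p_i(\psi)=p_i(g)+\phi(\bar p_i)+6\kappa(U_{p_i}).$$
Inserting these into (3.1) proves the claim. ∎

*Proof of Proposition 2.2.* Shrink $A$ so that $\pi_x,\pi'_x\in\mathcal P^1$ have barycentre $x$ for all $x\in A$. Apply Richter's theorem to the $|Z|+2$ functions
$$\gamma(x),\qquad6d_Z(x)+16(\pi_x+\pi'_x)(d_Z),\qquad U_{\pi'_x}(z)-U_{\pi_x}(z)\quad(z\in Z).$$
This yields points $x_i$ and weights $w_i$. Write $p_i=\pi_{x_i}$, $q_i=\pi'_{x_i}$ and $\tau=\sum w_i(q_i-p_i)$. The function
$$D(z)=\sum_iw_i(U_{q_i}-U_{p_i})(z)=\int(y-z)^+\,\tau(dy)$$
vanishes on $Z$ and at $\pm\infty$, and $\int|D'|=\|\tau\|$.

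It follows that $\tau$ annihilates every continuous piecewise affine function with kinks in $Z$. A $1$-Lipschitz function differs by at most $2d_Z$ from its linear interpolant on $Z$, extended by constants. Hence
$$\|\tau\|\le2\sum_iw_i(p_i+q_i)(d_Z).$$

Given $\kappa$, define $\tilde\kappa\le\kappa$ as follows. On each component $I$ of $\mathbb R\setminus Z$ with $\kappa(I)>2$, keep only the leftmost and rightmost units of $\kappa|_I$. Keep all of $\kappa$ elsewhere. Then
$$\tilde\kappa(D)\le2\sum_I\sup_I|D|\le\|\tau\|.$$

Let $z\in Z$ be nearest to $x_i$, and put $V=\min(U_{q_i},U_{q_i}(z))$. Then $V\le U_{q_i}\le V+d_Z(x_i)$. The function $V$ is monotone on either side of $z$, hence on every component $I$. So $\kappa'(V)\le\tilde\kappa(V)$ whenever $\kappa'\le\kappa$ has mass at most one. Consequently,
$$M_\kappa(q_i)\le\tilde\kappa(U_{q_i})+d_Z(x_i).$$

The supremum in Proposition 2.1 is therefore at most $\|\tau\|+\sum w_id_Z(x_i)$. That proposition gives a $w$-rearrangement with
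$$\sum_iw_i\mathcal W_1(r_i,q_i)\le8\|\tau\|+6\sum_iw_id_Z(x_i)\le32\nu(d_Z)+6\mu(d_Z).\qquad∎$$

### 3.2 Proofs of the upper bounds

Let $\pi$ be $N$-monotone with associated set $A$, and let $\pi'\in\Pi_M(\mu,\nu)$. Put $\gamma(x)=C(x,\pi_x)-C(x,\pi'_x)$. This function is integrable because $\omega$ grows at most linearly. We must bound $\mu(\gamma)$.

We use that $\omega(at)\le a\omega(t)$ for $a\ge1$. In particular, the trivial bound $G_N(C)\le\omega(1)$ handles bounded values of $N$.

*Proof of Theorem 1.3(a).* Apply Proposition 2.2 with $|Z|\le N-3$, and write $p_i=\pi_{x_i}$. The measures $(1-w_i)p_i+w_ir_i$ form a rearrangement of the $m\le N$ measures $p_i$. Monotonicity and convexity give
$$\sum_iw_i\big(C(x_i,p_i)-C(x_i,r_i)\big)\le0.$$
By Jensen's inequality,
$$\mu(\gamma)\le\sum_iw_i\,\omega\big(\mathcal W_1(r_i,\pi'_{x_i})\big)\le\omega\big(32(\mu+\nu)(d_Z)\big).$$
Take the infimum over $Z$. On $[0,1]$, use $e_n\le1/n$. ∎

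*Proof of Theorem 1.2(a).* Assume $N\ge12$ and put $n=\lfloor N/4\rfloor-2\ge N/16$. Apply Proposition 2.2 with $Z$ the set of midpoints of $n$ equal subintervals of $[0,1]$, and multiply the weights by $n$. Writing $p_i=\pi_{x_i}$, we obtain $m\le n+3$ and
$$\sum w_i=n,\quad\sum w_ir_i=\sum w_ip_i,\quad\sum w_i\gamma(x_i)=n\mu(\gamma),\quad\sum w_i\mathcal W_1(r_i,\pi'_{x_i})\le32.\tag{3.2}$$
The $r_i$ are carried by $[0,1]$, and $\sum w_iU_{r_i}=\sum w_iU_{p_i}$.

Stack the arrays of Lemma 2.4 for $(r_i)$ and for $(p_i)$. Apply Lemma 2.3 to this array and the pairs $(p_i,r_i)$, with $B=130$. Let $s$ be the resulting random vector.

Form a list of pairs (source, target). For each $i$, it contains $s_i$ copies of $(p_i,r_i)$ and $\lceil w_i\rceil$ copies of $(p_i,p_i)$, all attached to the point $x_i$. The copies of the second kind supply the room needed to restore the constraints. The list has length at most $2(n+m)\le N$.

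We apply Proposition 2.1 to this list with unit weights. For a given $\kappa$, let $f_i$ and $g_i$ be the numbers from Lemma 2.4 for $(r_i)$ and $(p_i)$ respectively, with $d=s-w$ and $L=520$. Since $M_\kappa(p_i)\le\kappa(U_{p_i})$, the expression under the supremum is
$$\begin{aligned}
&\sum s_i\big(M_\kappa(r_i)-\kappa(U_{p_i})\big)+\sum\lceil w_i\rceil\big(M_\kappa(p_i)-\kappa(U_{p_i})\big)\\
&\quad\le\sum s_i\big(M_\kappa(r_i)-\kappa(U_{p_i})\big)+\sum w_i\big(M_\kappa(p_i)-\kappa(U_{r_i})\big)\\
&\quad\le\sum(s_i-w_i)(f_i-g_i)\le K\sqrt{\log N}.
\end{aligned}$$
Moreover, $\sum s_i(r_i-p_i)=\sum(s_i-w_i)(r_i-p_i)$, whose expected norm is bounded by Lemma 2.3. So the sources have a rearrangement whose total $\mathcal W_1$-distance $R$ from the targets satisfies $\mathbb ER\le K\sqrt{\log N}$.

By $N$-monotonicity and concavity of $\omega$,
$$\sum_is_i\big(C(x_i,p_i)-C(x_i,r_i)\big)\le N\omega(R/N).$$
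Take expectations, and use $\mathbb Es=w$, Jensen's inequality and (3.2). This gives
$$n\mu(\gamma)\le N\omega\big(K\sqrt{\log N}/N\big)+n\,\omega(32/n).$$
Since $n\ge N/16$, the claim follows. ∎

**Remark 3.1.** A moment bound cannot replace bounded support. Fix $r>1$, and put $T=1+N^{1/r}$, $\varepsilon=1/(2N)$ and $a=N^{1/r}/2$. Let $\mu$ be uniform on $[0,1/2]$, and set
$$\pi_x=\tfrac12\delta_{2x}+\tfrac{1-\varepsilon}2\delta_0+\tfrac\varepsilon4(\delta_{-T}+\delta_T).$$
The second marginal has $r$-th moment at most $2^r$.

Let $\ell(p)=\int(|y|-1)^+p(dy)$ and $C=\min(\ell,a-\ell)$, a $1$-Lipschitz cost. In any rearrangement of at most $N$ kernels, every measure has $\ell\le a/2$. So the total cost is unchanged, and $\pi$ is $N$-monotone. Now replace $\varepsilon$ in the kernel by $1$ on a set of $\mu$-measure $\varepsilon$, and by $0$ elsewhere. This preserves the marginals and has cost zero. The gap is thus at least $\varepsilon a=N^{1/r-1}/4$.

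### 3.3 Proof of the logarithmic lower bound

*Proof of Theorem 1.2(b).* For $\xi\in\Xi$, put
$$\rho_\xi=\frac16\sum_{j=0}^2\delta_{(j+t_j(\xi))/6},\qquad\rho=\int\rho_\xi\,\lambda(d\xi).$$
These measures are carried by $[0,1/2]$ and have mass $1/2$. Since $t_0+t_1+t_2=3/2$, they all have first moment $1/8$.

For a finite signed measure $\tau$, let $|\tau|_*=\int_0^{1/2}|\tau((-\infty,y])|\,dy$. Define
$$C_*(x,p)=\min\Big\{|p-\rho|_*,\ \min_{\xi\in\Xi}|p-\rho_\xi|_*-\big(x-\tfrac38\big)\Big\}.\tag{3.3}$$
The inner minimum is attained by compactness, and $C_*$ is $1$-Lipschitz in each argument.

The quantity $|\sum_{l\le k}\rho_{\xi^l}-k\rho|_*$ equals $1/36$ times the left side in Lemma 2.5. It is therefore at least $c_0\sqrt{\log(2k)}$ for a universal $c_0\in(0,1/4]$. Put $\varepsilon=c_0\sqrt{\log(2N)}/N$. Since $\sqrt{\log(2k)}/k$ decreases for $k\ge1$,
$$\Big|\sum_{l\le k}\rho_{\xi^l}-k\rho\Big|_*\ge k\varepsilon\qquad\text{for }0\le k\le N.\tag{3.4}$$

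Let $\mu$ be uniform on $A=[\frac38,\frac38+\varepsilon]$, and let
$$\pi_x=\rho+\tfrac12\delta_{2x-1/4}.$$
This defines a martingale coupling on $[0,1]^2$. The added atom lies in $[1/2,1]$, so it has seminorm zero. Hence $C_*(x,\pi_x)\le0$.

Let $m\le N$ and $x_1,\dots,x_m\in A$, and let $(q_i)$ be a rearrangement of $(\pi_{x_i})$. Relabel so that the second term attains the minimum in $C_*(x_i,q_i)$ exactly for $i\le k$, with minimisers $\xi^1,\dots,\xi^k$. By the triangle inequality and (3.4),
$$\sum_iC_*(x_i,q_i)\ge\Big|\sum_iq_i-(m-k)\rho-\sum_{l\le k}\rho_{\xi^l}\Big|_*-k\varepsilon=\Big|k\rho-\sum_{l\le k}\rho_{\xi^l}\Big|_*-k\varepsilon\ge0.$$
Thus $\pi$ is $N$-monotone, and $C_*(x,\pi_x)=0$ on $A$.

Choose a Borel map $x\mapsto\xi(x)$ that sends $\mu$ to $\lambda$. Then $\pi'_x=\rho_{\xi(x)}+\frac12\delta_{2x-1/4}$ defines a martingale coupling with the same marginals as $\pi$. It satisfies $C_*(x,\pi'_x)\le-(x-\frac38)$. Therefore $\operatorname{gap}_{C_*}(\pi)\ge\varepsilon/2$. ∎

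### 3.4 Proofs of the results for linear costs

On an expander graph, any set of at most half the vertices can emit one unit of flow per vertex, with bounded flow on each edge. The whole graph cannot. This is the idea behind Tseitin formulas on expanders [24]. We encode the flow equations by three-point martingale kernels.

*Proof of Theorem 1.3(b).* **The graph.** Choose $n=3\cdot2^a$, with $a$ a nonnegative integer, such that $N\le n\le2N$. By [21], there is a $3$-regular bipartite graph $(V,E)$ with $2n$ vertices whose second largest eigenvalue is at most $2\sqrt2$. By the spectral bound on edge expansion, every $S\subset V$ with $|S|\le n$ has at least $\frac{3-2\sqrt2}2|S|\ge|S|/12$ outgoing edges.

Let $\epsilon_v=\pm1$ indicate the side of $v$. For every such $S$, the max-flow min-cut theorem gives $f:E\to[-12,12]$ with
$$\epsilon_v\sum_{e\ni v}f(e)=1\qquad\text{for all }v\in S.\tag{3.5}$$
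By König's theorem, we can colour the edges properly with colours $1,2,3$.

**Two couplings.** Take $2n$ equally spaced numbers $u_v$ spanning $[1/8,1/6]$, and set
$$(y_{v1},y_{v2},y_{v3})=(2u_v,3u_v,6u_v),\qquad(\beta_1,\beta_2,\beta_3)=(1,-2,1).$$
The points $y_{vj}$ are distinct and lie in $[1/4,1]$. Let $Y$ consist of these points and $0$. For a vertex $v$, and for an edge $e=vv'$ of colour $j$, define
$$\sigma_v=\epsilon_v\sum_{i=1}^3\beta_i\frac{\delta_{y_{vi}}}{y_{vi}},\qquad\sigma_e=m_e\delta_0-\beta_j\Big(\epsilon_v\frac{\delta_{y_{vj}}}{y_{vj}}+\epsilon_{v'}\frac{\delta_{y_{v'j}}}{y_{v'j}}\Big),$$
where $m_e$ makes the mass of $\sigma_e$ zero.

Each $\sigma_k$, $k\in V\cup E$, has zero mass and zero first moment. It is supported on a three-point set $Y_k$, and its atoms have absolute mass at most $6$. The sum $\sum_k\sigma_k$ vanishes away from $0$ and has zero mass, so it is zero.

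Put $x_v=3u_v$, and take $3n$ equally spaced points $x_e$ spanning $[1/16,1/8]$. Define
$$p_v=\tfrac38\delta_{y_{v1}}+\tfrac12\delta_{y_{v2}}+\tfrac18\delta_{y_{v3}},\qquad p_e=(1-2b_e)\delta_0+b_e(\delta_{y_{vj}}+\delta_{y_{v'j}}),$$
where $b_e=x_e/(y_{vj}+y_{v'j})\in[1/32,1/4]$. Then $\bar p_k=x_k$, and $p_k$ gives mass at least $1/32$ to each point of $Y_k$. Hence
$$\pi=\frac1{5n}\sum_k\delta_{x_k}\otimes p_k,\qquad\pi'=\frac1{5n}\sum_k\delta_{x_k}\otimes\Big(p_k+\frac{\sigma_k}{200}\Big)$$
are martingale couplings on $[0,1]^2$ with the same marginals.

**The cost.** Set $\tilde c(x_k,y)=130$ for $y\in Y\setminus Y_k$. For $y\in Y_k$ set $\tilde c(x_k,y)=0$, except that $\tilde c(x_v,y_{v1})=-\epsilon_vy_{v1}$. Then $\sigma_v(\tilde c(x_v,\cdot))=-1$ and $\sigma_e(\tilde c(x_e,\cdot))=0$. It follows that
$$\pi(\tilde c)-\pi'(\tilde c)=1/500.$$

**Local optimality.** Let $S\subset V$ with $|S|\le n$, and take $f$ from (3.5). Put $\psi(0)=0$ and $\psi(y_{vj})=y_{vj}f(e)/\beta_j$, where $e$ is the edge of colour $j$ at $v$. Then $|\psi|\le12$, and
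$$\sigma_k\big(\tilde c(x_k,\cdot)+\psi\big)=0\qquad\text{for }k\in S\cup E.$$
Since $Y_k$ has three points, $\tilde c(x_k,\cdot)+\psi$ agrees on $Y_k$ with an affine function $\ell_k$.

We have $|\ell_k|\le13$ on $Y_k$, and $Y_k$ has diameter at least $1/4$. Thus $|\ell_k|\le117$ on $[0,1]$. Consequently, for $k\in S\cup E$,
$$\tilde c(x_k,y)\ge\ell_k(y)-\psi(y)\quad\text{for }y\in Y,\qquad\text{with equality on }Y_k.$$
The integral of the right side is the same for a measure and its competitors. So every measure on $\bigcup_{k\in S\cup E}\{x_k\}\times Y_k$ is optimal among its competitors. As $N\le n$, the coupling $\pi$ is $N$-monotone and its support is $N$-finitely optimal.

**Scaling.** Distinct points of $\{x_k:k\in V\cup E\}\times Y$ are at distance at least $1/(48n)$, and $\tilde c$ has oscillation at most $131$. Hence $c=\omega(1/(48n))\,\tilde c/131$ satisfies the required continuity bound on this finite set. Since $\omega$ is subadditive, the formula $\min_{z'}\{c(z')+\omega(|z-z'|_1)\}$ extends $c$ to $\mathbb R^2$ with the same bound. Finally,
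$$\operatorname{gap}_C(\pi)\ge\frac{\omega(1/(96N))}{131\cdot500}\ge\frac{\omega(1/N)}K.\qquad∎$$

*Proof of Corollary 1.4.* The preceding proof gives the lower bound. By Theorem 1.3(a), the upper bound follows if we show that a martingale coupling $\pi$ concentrated on a $(2N+2)$-finitely optimal set $\Gamma$ is $N$-monotone.

Let $A$ be the set of $x$ such that $\pi_x\in\mathcal P^1$ is carried by the section of $\Gamma$ at $x$. Take $m\le N$ points $x_i\in A$ and a rearrangement $(q_i)$ of $(\pi_{x_i})$. By gluing, there is a random vector $(I,Y,I')$ with
$$(I,Y)\sim\frac1m\sum_i\delta_i\otimes\pi_{x_i},\qquad(I',Y)\sim\frac1m\sum_i\delta_i\otimes q_i.$$
The $2m$ variables $\mathbf 1_{I=i}-\mathbf 1_{I'=i}$ and $Y(\mathbf 1_{I=i}-\mathbf 1_{I'=i})$ have mean zero. Apply Richter's theorem to them and to $c(x_{I'},Y)-c(x_I,Y)$, on the set where $(x_I,Y)\in\Gamma$.

Under the resulting probability, the law of $(x_I,Y)$ is carried by at most $2m+2$ points of $\Gamma$, and the law of $(x_{I'},Y)$ is a competitor. Hence $\mathbb E[c(x_{I'},Y)-c(x_I,Y)]\ge0$, which is the required inequality. ∎

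## A Appendix

### A.1 Unbiased rounding

*Proof of Lemma 2.3.* We move from $w$ in phases inside the box $\prod_i[\lfloor w_i\rfloor,\lceil w_i\rceil]$. At the start of a phase, let $v$ be the current point, $\mathcal A$ the set of its non-integer coordinates, and $l=|\mathcal A|\ge1$.

Put $g_i=F_{q_i}-F_{p_i}$ and $H=\sum_{i\in\mathcal A}(F_{p_i}+F_{q_i})$. For integers $1\le j\le l/4$, let $y_j=\min\{y:H(y)\ge8j\}$. Consider the polytope of points $v'$ in the box that agree with $v$ outside $\mathcal A$ and satisfy:

1. $\sum_i(v'_i-v_i)b_{ki}=0$ for every row with $\sum_{i\in\mathcal A}|b_{ki}|>4B$;
2. $\sum_i(v'_i-v_i)g_i(y_j)=0$ for every $j$.

There are fewer than $l/4$ equations of the first kind and at most $l/4$ of the second. So every vertex of the polytope has fewer than $l/2$ non-integer coordinates. Move to a random vertex with mean $v$. After at most $\log_2(2m)$ phases we reach an integer vector $s$ with $\mathbb Es=w$.

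A row sum is unchanged until the first phase in which $\sum_{i\in\mathcal A}|b_{ki}|\le4B$. From then on, only the coordinates in that set $\mathcal A$ move, and the net change of each is at most one. This proves the first bound.

For the second bound, fix $y$ and a phase, and let $j=\lfloor H(y)/8\rfloor$. If $j=0$, then $\sum_{\mathcal A}|g_i(y)|<8$. Otherwise $y_j\le y$ and
$$\sum_{i\in\mathcal A}|g_i(y)-g_i(y_j)|\le H(y)-H(y_j)<8.$$
In both cases the phase changes $\sum_iv_ig_i(y)$ by at most $8$. These changes are martingale differences, so
$$\mathbb E\Big(\sum_i(s_i-w_i)g_i(y)\Big)^2\le64\log_2(2m).$$
Apply the Cauchy–Schwarz inequality and integrate over $y\in[0,1]$. ∎

### A.2 A stopping argument for potentials

*Proof of Lemma 2.4.* Dyadic intervals are half-open subintervals of $[0,1)$. Summing two geometric series gives
$$\sum_{\ell\in\{1,1/2,1/4,\dots\}}\frac{\min(a,\ell)}{\sqrt\ell}\le7\sqrt a\qquad(a\ge0).\tag{A.1}$$

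**The array.** Write $U_i=U_{p_i}$ and $a_i=\max U_i$. Call $i$ small if $a_i\le1/m$. For every other $i$, let $J_i$ be the dyadic interval containing $\bar p_i$ with $a_i/4<|J_i|\le a_i/2$. For dyadic $J$, let $\mathcal I(J)$ be the set of non-small $i$ with $J_i\subset J$.

For a dyadic interval $Q$, let $\Delta_QU$ be the value of $U$ at the midpoint of $Q$ minus the average of its values at the endpoints. For all dyadic $J$ and $Q$, include the rows with entries
$$\frac{a_i}{|J|},\qquad\frac{U_i(\inf J)}{|J|},\qquad\frac{\Delta_QU_i}{\sqrt{|J||Q|}}\qquad\text{for }i\in\mathcal I(J),$$
and zero for other $i$. The first two rows are included once for each $J$.

Each of the first two kinds contributes at most $2a_i/|J_i|\le8$ to a column sum. For the third kind, note that
$$|\Delta_QU_i|\le\tfrac12\int_Q|U_i'|,\qquad|\Delta_QU_i|\le\tfrac14|Q|\,|U_i''|(Q).$$
Since $\int|U_i'|=2a_i$ and $|U_i''|$ has mass at most $2$, we get $\sum_{|Q|=\ell}|\Delta_QU_i|\le\min(a_i,\ell)$. Also $\sum_{J\supset J_i}|J|^{-1/2}\le7/\sqrt{a_i}$. By (A.1), the third kind contributes at most $49$. The column sums are thus at most $65$.

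**Consequences of the row bounds.** Let $d$ be as in the statement, and put $E_J=\sum_{i\in\mathcal I(J)}d_iU_i$. Then
$$\Big|\sum_{i\in\mathcal I(J)}d_ia_i\Big|\le L|J|,\qquad|E_J(\inf J)|\le L|J|,\qquad|\Delta_QE_J|\le L\sqrt{|J||Q|}.\tag{A.2}$$
As $E_J(0)=E_J(1)=0$, the Faber–Schauder expansion reads $E_J=\sum_Q(\Delta_QE_J)h_Q$, where $h_Q$ is the tent function of height one on $Q$.

For given $z,z'$, at most two intervals of each length contribute to $E_J(z)-E_J(z')$. They satisfy $|h_Q(z)-h_Q(z')|\le2\min(|z-z'|,|Q|)/|Q|$. By (A.1) and (A.2),
$$|E_J(z)|\le L|J|+28L\sqrt{|J|\,|z-\inf J|}\qquad\text{for }z\in[0,1].\tag{A.3}$$

**Choice of the $f_i$.** Fix $\kappa$. We may assume that it is carried by $(0,1)$. Let $\mathcal J$ be the family of maximal dyadic intervals among those with $\kappa(J)<2$ and $|J|>1/(4m)$. These intervals are disjoint. There are three kinds of indices.

(i) If $i$ is small, take $f_i=M_\kappa(p_i)\le1/m$. These indices contribute at most $1$ to $|\sum d_if_i|$.

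(ii) Suppose that $i$ is not small and belongs to no $\mathcal I(J)$ with $J\in\mathcal J$. Then $\kappa(J_i)\ge2$. As $U_i\ge a_i/2$ on $J_i$, we may take $f_i=a_i$. These indices form the set $\mathcal I([0,1))\setminus\bigcup_{J\in\mathcal J}\mathcal I(J)$. By (A.2) they contribute at most $L+L\sum_{\mathcal J}|J|\le2L$.

(iii) Suppose that $i\in\mathcal I(J)$ with $J\in\mathcal J$. Let $\kappa_J$ consist of $\kappa|_J$, the rightmost unit of the part of $\kappa$ to the left of $J$, and the leftmost unit of the part to its right. Since $U_i$ is monotone on either side of $J$,
$$M_\kappa(p_i)\le\kappa_J(U_i)\le\kappa(U_i).$$
Take $f_i=\kappa_J(U_i)$. Let $\hat J$ be the smallest closed interval containing $J$ and the support of $\kappa_J$. As $\kappa_J$ has mass at most $4$, inequality (A.3) gives
$$\Big|\sum_{i\in\mathcal I(J)}d_if_i\Big|=|\kappa_J(E_J)|\le116L\sqrt{|J||\hat J|}.$$

**Summation.** Fix a length and a point $y$. We claim that at most seven $J\in\mathcal J$ of this length have $y$ in the interior of $\hat J$.

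Among those lying entirely to the left of $y$, let $J$ be the leftmost. Then $\kappa([\sup J,y])\le1$. Any other one has a dyadic parent of mass at least $2$, by maximality. This parent is not contained in $[\sup J,y]$, so it contains $J$ or $y$. Hence at most three of the intervals lie to the left of $y$. The same holds on the right, and at most one contains $y$. This proves the claim.

At most $\log_2(8m)$ lengths occur, so $\sum_{\mathcal J}|\hat J|\le7\log_2(8m)$. Since $\sum_{\mathcal J}|J|\le1$, the Cauchy–Schwarz inequality yields
$$\Big|\sum_id_if_i\Big|\le1+2L+116L\sqrt{7\log_2(8m)}.\qquad∎$$

### A.3 Mean discrepancy in three orders

We use Burkholder's weak-type inequality [11, Theorem 3.1]. If a martingale $(X_n)$ starts at zero and has increments $\zeta_m$, then for all $u>0$,
$$u\,\mathbb P\Big(\sum_m\zeta_m^2>u^2\Big)\le3\sup_n\mathbb E|X_n|.$$

*Proof of Lemma 2.5.* **A martingale.** Put $D_j(u)=\eta(\{t_j\le u\})$. For $\xi\in\Xi$, let $\eta_m^\pm(\xi)$ be the $\eta$-mass of the cylinder with digits $\xi_1,\dots,\xi_{m-1},(\xi_m\pm1)\bmod3$.

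Almost every $\xi$ is not eventually constant and differs from all $\xi^l$. For such $\xi$, these cylinders partition $\Xi\setminus\{\xi\}$, so $\sum_m(\eta_m^-+\eta_m^+)=0$. A cylinder with last digit $\xi_m-1$ lies below $\xi$ in two of the three orders given by $t_0,t_1,t_2$. One with last digit $\xi_m+1$ lies below $\xi$ in exactly one. Hence, almost surely,
$$\sum_{j=0}^2D_j(t_j(\xi))=\sum_m(2\eta_m^-+\eta_m^+)=\frac12\sum_m\zeta_m,\qquad\text{where }\zeta_m=\eta_m^--\eta_m^+.$$
Under $\mathbb P$, the $\zeta_m$ are martingale differences for the digit filtration, and their partial sums are bounded by $2k$. Since each $t_j$ is uniform,
$$\sum_j\int_0^1|D_j(u)|\,du\ge\frac12\,\mathbb E\Big|\sum_m\zeta_m\Big|=\frac12\sup_n\mathbb E\Big|\sum_{m\le n}\zeta_m\Big|.\tag{A.4}$$

**Many increments are large.** Call $m$ good if $27^m\ge144k$ and $9^m\le12k$. The number $g$ of good integers satisfies $g\ge\frac16\log_3k-2$.

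Let $l\in\{0,\dots,3^{m-1}-1\}$ be the integer with ternary digits $\xi_1,\dots,\xi_{m-1}$. Point counts are integers, and $\lambda(t_0\le u)=u^3$. On $\{\xi_m=1\}$ we therefore have, modulo $1$,
$$\zeta_m\equiv\frac k{27^m}\Big((3l+3)^3-(3l+2)^3-(3l+1)^3+(3l)^3\Big)=h\big(l+\tfrac12\big),\qquad h=\frac{36k}{27^m}.$$

For good $m$, this progression has step $h\le1/4$ and fills $[0,T]$, where $T=12k/9^m\ge1$. Each interval $[a+\frac14,a+\frac34]$ with integer $0\le a<\lfloor T\rfloor$ contains at least $1/(4h)$ of its $T/h$ terms. So at least one eighth of the terms are at distance at least $1/4$ from $\mathbb Z$. This gives $\mathbb P(|\zeta_m|\ge1/4)\ge1/24$.

The number of good $m$ with $|\zeta_m|\ge1/4$ is at most $g$ and has mean at least $g/24$. It is therefore at least $g/48$ with probability at least $1/48$. By Burkholder's inequality, the right side of (A.4) is at least $\sqrt g/K$. This proves the lemma for $k\ge3^{24}$.

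For the finitely many remaining $k$, it suffices to note that
$$\int_0^1|D_0(u)|\,du\ge\int_0^1\operatorname{dist}(ku^3,\mathbb Z)\,du>0.\qquad∎$$
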